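# A short proof of the polyhedral Frobenius theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $P=\{x\in\mathbb R^n \mid Ax\le b\}$, where $A$ and $b$ are integral, and let $W\in\mathbb Z^{d\times n}$. Adjiashvili, Oertel and Weismantel showed that, away from the boundary of $WP$, the set $W(P\cap\mathbb Z^n)$ is a union of affine lattices. For fixed $d$, their bounds on the distance and the determinants are polynomial in $n$, the sub-determinants of $A$ and the entries of $W$.

We give a short proof that rests on Carathéodory's theorem, Cramer's rule and one separating hyperplane. It also gives a stronger statement. If $D\ge1$ bounds the absolute sub-determinants of $\binom AW$, then distance $2n^2D^2$ suffices, and the affine lattices can be taken to be cosets of a single lattice of determinant at most $D$.

## 1 Introduction

A non-linear objective in many integer variables sometimes depends on only a few linear forms. This leads to problems of the type

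$$\operatorname{opt}\{f(Wx)\mid x\in P\cap\mathbb Z^n\},\qquad P=\{x\in\mathbb R^n\mid Ax\le b\},\tag{1}$$

with $A\in\mathbb Z^{m\times n}$, $b\in\mathbb Z^m$, $W\in\mathbb Z^{d\times n}$ and $f:\mathbb R^d\to\mathbb R$. Here "opt" is either "min" or "max". Throughout, we write

$$\mathcal F=P\cap\mathbb Z^n,\qquad Q=WP,\qquad \mathcal R=W\mathcal F .$$

The positive integers $\Delta$ and $\omega$ bound the absolute values of the sub-determinants of $A$ and of the entries of $W$, respectively.

Adjiashvili, Oertel and Weismantel [1] reduced Problem (1) to two simpler tasks.

**Definition 1 (oracles).**

- Given $y\in\mathbb Z^d$, the *fiber oracle* finds $x\in\mathcal F$ with $Wx=y$, or reports that there is none.
- Given a rational polyhedron $R\subset\mathbb R^d$ and an affine lattice $\Lambda\subset\mathbb Z^d$, the *optimization oracle* finds an optimizer of $f$ over $R\cap\Lambda$, or reports that there is none.

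**Theorem 2 ([1, Theorem 2]).** *Fix $d$. There is an algorithm that, given $A,b,W$ and the bound $\Delta$, finds an optimal solution of (1) whenever one exists. The number of oracle calls and comparisons of values of $f$ is polynomial in $n$, $\Delta$ and $\omega$. The remaining work is polynomial in these parameters and the binary length of the input.*

The obstacle to such a reduction is the presence of *holes*, that is, integer points of $Q$ outside $\mathcal R$. Holes can lie arbitrarily far from the boundary of $Q$.

**Example 3.** Let $P=[0,1]\times\mathbb R_+$ and $W=(1\;\;k)$ with $k\ge3$. Then $Q=\mathbb R_+$, while $\mathcal R$ consists of the non-negative integers congruent to $0$ or $1$ modulo $k$.

For $P=\mathbb R^n_+$, describing the holes is a version of the Frobenius problem. In that case, all points of the lattice $W\mathbb Z^n$ that lie deep enough in the cone $Q$ belong to $\mathcal R$. Aliev and Henk [2] gave a quantitative result of this kind for pointed cones. Short arguments appear in the work of Cslovjecsek et al. [5, Lemma 2.2] and of Bach et al. [3, Theorem 6], the latter by way of proximity. Gribanov, Malyshev and Pardalos [7] improved the bounds, and also treated inequality systems that have a solution with large slack in every constraint.

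For a general polyhedron, depth in $Q$ does not provide such a solution. In Example 3, the constraints $0\le x_1\le1$ never have large slack. The following notions from [1] describe what remains true.

**Definition 4.** A set $\mathcal S\subset\mathbb Z^d$ is *$\delta$-regular* with respect to $X\subset\mathbb R^d$ if $\mathcal S\cap X=\bigcup_i\Lambda_i\cap X$ for some finite family of full-dimensional affine lattices $\Lambda_i\subset\mathbb Z^d$ with $\det\Lambda_i\le\delta$. The *$\gamma$-inscribed polyhedron* of $Q$ is

$$Q_\gamma=\{y\in\mathbb R^d\mid y+[-\gamma,\gamma]^d\subset Q\}.$$

The main result of [1], Theorem 7 there, states that $\mathcal R$ is $\delta$-regular with respect to $Q_\gamma$, where $\delta$ and $\gamma$ are polynomially bounded in $n,\Delta,\omega$ for fixed $d$. We prove it in the following stronger form.

**Theorem 5.** *Let $D$ be a positive integer that bounds the absolute values of all sub-determinants of $\binom AW$, and let $\gamma=2n^2D^2$. There is a full-dimensional lattice $L\subset\mathbb Z^d$ with $\det L\le D$ such that*

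$$\mathcal R\cap Q_\gamma=(\mathcal R+L)\cap Q_\gamma.\tag{2}$$

*One may take $D=(n\omega)^d\Delta$. In particular, $\mathcal R$ is $\delta$-regular with respect to $Q_\gamma$ for*

$$\delta=(n\omega)^d\Delta\qquad\text{and}\qquad\gamma=2n^2(n\omega)^{2d}\Delta^2 .$$

The polyhedron $P$ need not be bounded, pointed or full-dimensional.

The proof in [1], which is the only earlier proof we know, constructs a lattice for each point of $\mathcal R\cap Q_\gamma$. It joins a pre-image of that point to integer points near vertices of $P$. It uses Hilbert bases, Sebő's integer Carathéodory theorem, Korkin–Zolotarev bases and the bound of Aliev and Henk. None of these is needed here.

Instead, we choose one point of $P$ at which a maximal set of constraints has large slack, and read off $L$ from the other constraints. Maximality forces every point of $Q_\gamma$ to have a real pre-image with large slack in the same set of constraints. That slack absorbs the error of rounding to an integer pre-image.

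This maximal choice is the new ingredient. The decomposition in Lemma 7 and the rounding in Claim 3 are the proximity argument of Cook, Gerards, Schrijver and Tardos [4]. Ignoring constraints with large slack goes back to Gomory [6]. Shortening the coefficients of a sign-compatible decomposition is also a step in [1], and the separation in Claim 1 is the usual proof of Rådström's cancellation law [8]. We prove each of these steps in the form we use.

**Remark 6.** The bound $\det L\le D$ is best possible. In Example 3 we can take $D=k$, and (2) forces $L\subset k\mathbb Z$ however large $\gamma$ is.

The quadratic dependence of $\gamma$ on $D$ is also necessary for (2). Take $P=\mathbb R^2_+$ and $W=(k-1\;\;k)$ with $D=k\ge3$. Then $\mathcal R$ contains all large integers, so $\mathcal R+L=\mathbb Z$ for every full-dimensional $L$. However, the Frobenius number $k^2-3k+1$ is a hole.

Section 2 contains the whole proof of Theorem 5. In Section 3 we deduce Theorem 2.

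## 2 A proof of Theorem 5

We write $[m]=\{1,\dots,m\}$. The $i$-th row of $A$ is $a_i$, and $A_I$ is the sub-matrix formed by the rows indexed by $I$. We need one standard lemma (see [4] or [9, Section 17.2]).

**Lemma 7.** *Let $M$ be an integer matrix with $n$ columns whose sub-determinants have absolute value at most $D\ge1$. Every $v\in\mathbb R^n$ can be written as $v=\sum_{j=1}^n\lambda_jg_j$, with $\lambda_j\ge0$ and $g_j\in\mathbb Z^n$, so that for every row $a$ of $M$ and every $j$:*

*(i) $|ag_j|\le D$;*

*(ii) $ag_j$ is zero or has the same sign as $av$. In particular, $ag_j=0$ if $av=0$.*

*Proof.* Appending the identity matrix to $M$ preserves the bound $D$, so assume that $M$ has rank $n$. The vectors with the sign property (ii) then form a pointed polyhedral cone containing $v$. By Carathéodory's theorem, $v$ is a non-negative combination of generators of at most $n$ extreme rays.

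Each extreme ray lies in the kernel of a matrix $M'$ consisting of $n-1$ linearly independent rows of $M$. This kernel is spanned by the integer vector $g$ of cofactors, which satisfies $ag=\det\binom{M'}{a}$ for every row vector $a$. Hence $g$ or $-g$ generates the ray and satisfies (i). Add zero terms if fewer than $n$ rays are used. $\square$

*Proof of Theorem 5.* If $Q_\gamma$ is empty, take $L=\mathbb Z^d$. Assume from now on that it is not. Both applications of Lemma 7 below are to $M=\binom AW$.

Put $T=nD$, so that $\gamma=2nTD$. Call an index $i\in[m]$ *loose* at $x$ if $a_ix\le b_i-T$. Choose $p\in P$ whose set $J$ of loose indices is inclusion-wise maximal among all points of $P$. Let $I=[m]\setminus J$ and define

$$V=\ker A_I,\qquad L=W(V\cap\mathbb Z^n),\qquad K=\{u\in p+V\mid \text{every } i\in J\text{ is loose at }u\}.$$

The set $K$ is convex, and $p\in K\subset P$.

**Claim 1.** $Q_\gamma$ is contained in the interior of $WK$.

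*Proof of Claim 1.* We first show that

$$\text{for every } q\in P \text{ there is } u\in K \text{ with } \|Wq-Wu\|_\infty<\gamma.\tag{3}$$

Write $q-p=\sum_j\lambda_jg_j$ as in Lemma 7. Let $\mu_j=\lambda_j-T$ if $\lambda_j\ge2T$, and $\mu_j=0$ otherwise. Set

$$u=p+\sum_j\mu_jg_j=q-\sum_j(\lambda_j-\mu_j)g_j .$$

Since $0\le\lambda_j-\mu_j<2T$, property (i) gives $\|Wq-Wu\|_\infty<2nTD=\gamma$.

Suppose that $a_iu\ne a_ip$ for some $i$. Then there is a $j$ with $\mu_j>0$ and $a_ig_j\neq0$. For this $j$, both $\mu_j$ and $\lambda_j-\mu_j$ are at least $T$, and $|a_ig_j|\ge1$ by integrality. By (ii), the two expressions for $u$ give

$$a_iu\le a_ip-T\ \text{ if } a_ig_j<0,\qquad a_iu\le a_iq-T\ \text{ if } a_ig_j>0 .$$

Thus, for every $i$, either $a_iu=a_ip$ or $i$ is loose at $u$. It follows that $u\in P$ and that all of $J$ is loose at $u$. By the maximality of $J$, no index in $I$ is loose at $u$, so $A_Iu=A_Ip$. Hence $u\in K$, which proves (3).

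Now suppose that $y\in Q_\gamma$ is not interior to the convex set $WK$. Then there is $c\ne0$ with $c^{\mathsf T}Wu\le c^{\mathsf T}y$ for all $u\in K$. The point $y+\gamma\operatorname{sign}(c)$, with the sign taken component-wise, lies in $Q$. So it equals $Wq$ for some $q\in P$. Every $u\in K$ then satisfies $c^{\mathsf T}(Wq-Wu)\ge\gamma\|c\|_1$, contradicting (3). $\square$

**Claim 2.** $L$ is full-dimensional and $\det L\le D$.

*Proof of Claim 2.* By Claim 1, the set $WK\subset Wp+WV$ has an interior point, so $WV=\mathbb R^d$. Let $B$ consist of a maximal set of linearly independent rows of $A_I$, say $k\ge 0$ of them. As $\ker B=V$, the matrix $N=\binom BW$ has full row rank $k+d$. One of its maximal sub-determinants is therefore non-zero, so $N\mathbb Z^n$ has index at most $D$ in $\mathbb Z^{k+d}$.

A vector $y\in\mathbb Z^d$ lies in $L$ exactly when $\binom 0y\in N\mathbb Z^n$. Hence $\mathbb Z^d/L$ embeds in $\mathbb Z^{k+d}/N\mathbb Z^n$. $\square$

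**Claim 3.** $(\mathcal R+L)\cap WK\subset\mathcal R$.

*Proof of Claim 3.* Let $y$ belong to the left-hand side. Then $y=Wz=Wu$ with $z\in\mathcal F+(V\cap\mathbb Z^n)$ and $u\in K$. In particular, $z$ is integral and $A_Iz\le b_I$. Write $u-z=\sum_j\lambda_jg_j$ as in Lemma 7, and set

$$\bar z=z+\sum_j\lfloor\lambda_j\rfloor g_j\in\mathbb Z^n .$$

Since $W(u-z)=0$, property (ii) gives $Wg_j=0$ for all $j$. Thus $W\bar z=y$.

For $i\in I$, property (ii) places $a_i\bar z$ between $a_iz$ and $a_iu$, both of which are at most $b_i$. For $i\in J$, property (i) gives $a_i\bar z\le a_iu+nD\le b_i$. Hence $\bar z\in\mathcal F$. $\square$

Claims 1 and 3 give (2), since $\mathcal R\subset\mathcal R+L$. By Claim 2, $\mathcal R+L$ is a union of at most $D$ affine lattices, each of determinant at most $D$.

Finally, expand a sub-determinant of $\binom AW$ successively along its rows from $W$, of which there are at most $d$. Each expansion contributes a factor of at most $n\omega$, so $D=(n\omega)^d\Delta$ is admissible. $\square$

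## 3 Applications to non-linear integer optimization

In this section $d$ is fixed, and a bound $D$ as in Theorem 5 is part of the input. "Polynomial time" means polynomial in $D$ and the binary length of the input.

We follow the scheme of [1]: treat $Q_\gamma$ by Theorem 5, and cover the remaining integer points of $Q$ by hyperplanes. The first part is now simpler, because $L$ can be computed directly and no enumeration of lattices is needed.

For $P\neq\emptyset$, let $h(c)=\sup\{c^{\mathsf T}y\mid y\in Q\}$, and let $C$ be the set of non-zero $c\in\mathbb Z^d$ with $\|c\|_\infty\le D$ and $h(c)<\infty$. The set $C$ and the values of $h$ on it are computable in polynomial time by linear programming.

**Lemma 8.** *If $P\ne\emptyset$, then for every $\alpha\ge0$,*

$$Q_\alpha=\{y\in\mathbb R^d\mid c^{\mathsf T}y\le h(c)-\alpha\|c\|_1\ \text{ for all }c\in C\}.$$

*Proof.* The general case follows from the case $\alpha=0$, in which the inequalities are clearly valid for $Q_0=Q$. Let $y\notin Q$. By Farkas' lemma, there are $\xi\ge0$ and $c$ with $\xi^{\mathsf T}A=c^{\mathsf T}W$ and $\xi^{\mathsf T}b<c^{\mathsf T}y$.

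Apply Lemma 7 to the vector $(\xi,-c)$ and the matrix $(A^{\mathsf T}\;W^{\mathsf T})$ with the identity appended below it. This writes $(\xi,c)$ as a non-negative combination of integer vectors $(\xi',c')$ with $\xi'\ge0$, $\xi'^{\mathsf T}A=c'^{\mathsf T}W$ and $\|c'\|_\infty\le D$. One of them satisfies $h(c')\le\xi'^{\mathsf T}b<c'^{\mathsf T}y$. Since $h(0)=0$, this $c'$ is non-zero and lies in $C$. $\square$

**Lemma 9.** *One can compute in polynomial time a list of pairs $(R,\Lambda)$, each consisting of a rational polyhedron $R\subset\mathbb R^d$ and an affine lattice $\Lambda\subset\mathbb Z^d$, with the following properties. The sets $R\cap\Lambda$ cover $Q\cap\mathbb Z^d$, and each is either contained in $\mathcal R$ or disjoint from it. The length of the list is polynomial in $n$ and $D$.*

*Proof.* We use induction on $d$. For $d=0$ a single pair suffices, and for $P=\emptyset$ the empty list does. Otherwise, compute $Q_\gamma$ by Lemma 8.

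If $Q_\gamma\ne\emptyset$, construct the set $J$ of Section 2 greedily. Scan the indices, and add an index whenever some point of $P$ makes it loose together with all indices added so far. This takes $m$ linear programs and yields a maximal set. Hermite normal form computations [9, Chapter 5] then give $L$ and its at most $D$ cosets in $\mathbb Z^d$. List $(Q_\gamma,\Lambda)$ for every coset $\Lambda$. By (2), each set $Q_\gamma\cap\Lambda$ is contained in $\mathcal R$ or disjoint from it.

By Lemma 8, every integer point of $Q\setminus Q_\gamma$ lies on a hyperplane

$$H=\{y\mid c^{\mathsf T}y=s\},\qquad c\in C,\quad s\in\mathbb Z,\quad h(c)-\gamma\|c\|_1<s\le h(c).$$

There are at most $(2D+1)^d\gamma dD$ of these. For each one, let $\pi:\mathbb R^d\to\mathbb R^{d-1}$ delete a coordinate in which $c$ is non-zero, and consider the instance

$$P'=\{x\in P\mid c^{\mathsf T}Wx=s\},\qquad W'=\pi W .$$

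Its matrix has the additional rows $\pm c^{\mathsf T}W$, and a non-singular sub-matrix uses at most one of them. By linearity in that row, all sub-determinants are at most $\|c\|_1D\le dD^2$ in absolute value.

The map $\pi$ is injective on $H$. So a point $y\in H$ lies in $Q$ exactly when $\pi y\in W'P'$, and it lies in $\mathcal R$ exactly when $\pi y\in W'(P'\cap\mathbb Z^n)$. For each pair $(R',\Lambda')$ obtained by induction from the new instance, list

$$\bigl(H\cap\pi^{-1}R',\ \mathbb Z^d\cap\pi^{-1}\Lambda'\bigr).$$

These pairs cover $Q\cap H\cap\mathbb Z^d$ and have the required property. The recursion has constant depth $d$, so all bounds remain polynomial. $\square$

*Proof of Theorem 2.* Apply Lemma 9 with $D=(n\omega)^d\Delta$. Call the optimization oracle on each pair, and pass each point it returns to the fiber oracle. Output the best feasible point found.

Suppose that $x^*$ is optimal for (1). Then $Wx^*$ lies in one of the sets $R\cap\Lambda$. This set meets $\mathcal R$, so it is contained in $\mathcal R$, and $Wx^*$ optimizes $f$ over it. For this pair, the optimization oracle returns a point of $\mathcal R$ with value $f(Wx^*)$, and the fiber oracle returns a feasible pre-image. Hence the output is optimal. $\square$
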